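# Graph Learning by Tensor Factorization: A Short Proof for Full-Rank Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph weighted models extend weighted automata from strings and trees to graphs. Bailly and Rabusseau stated that such a model, with $d$ states and symbols of arity $r$, is recovered up to normalization by factorizing a tensor of its values, provided there are at least $d^r$ symbols. Taken literally, this is false: a rank condition is needed, and the normalization must be counted once per vertex. We give a short proof of the corrected statement. If the target is nonzero and either its parameter matrix or the computed factor has rank $d^r$, then the two differ only by a scalar and an orthogonal change of basis. One rescaling then recovers the target function exactly, on all graphs. The proof uses elementary linear algebra on graphs with at most four vertices, with no induction over graphs.

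## 1 Introduction

A Graph Weighted Model (GWM) [1] evaluates a labeled graph by placing a tensor at each vertex and contracting along the edges. Bailly and Rabusseau [2] proposed to learn these tensors by factorizing an analogue of the Hankel matrix. Their Theorem 1 asserts that, when the alphabet has at least $d^r$ symbols, every solution computes a function $\hat f$ equal to the target $f^*$ up to one constant $Z$. Their proof sketch fixes an unlabeled graph and merges the constraints given by its edges by induction. The merging step is not proved, and the resulting factor may depend on the graph.

The closest complete arguments concern tensor network states, where the rank condition is called *injectivity*. An induction of the same kind is carried out in [8, Lemma 2 and Theorem 3]. A shorter argument inverts the tensor at every vertex to reach a product state ([6, Proposition 3], see also [3]). In the present setting, these arguments give one unspecified factor for each loopless unlabeled graph.

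The standard tool for relating such factors is the fundamental theorem of injective networks [7, 5]. Its proof in [5], for graphs without loops or parallel edges, builds an isomorphism of matrix algebras on each edge and uses the fact that it is a conjugation (the Skolem–Noether theorem). A second lemma then compares the tensors. Without any rank condition, real models that agree on all graphs are orthogonally equivalent [11], but that result assumes the agreement we need to prove.

This note makes two contributions.

- Two examples show that the theorem of [2] cannot be proved as printed. Counting symbols does not replace a rank condition, and even at full rank $Z$ may depend on the number of vertices.
- For a nonzero target, and assuming that the target or the solution has rank $d^r$, we prove that $\hat f(G)=\lambda^{|V|}f^*(G)$ for a single $\lambda\neq0$ and all graphs $G$, including those with loops or parallel edges.

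The proof needs neither the graph-by-graph argument nor the fundamental theorem. Both are replaced by one observation: any two $d\times d$ fibers $\mathbf F,\mathbf F'$ of the matrix relating the two models satisfy $\mathbf F\mathbf F'^\top\in\mathbb R\,\mathbf I_d$.

Several ingredients are borrowed. Canceling an injective tensor and the form of the conclusion come from the works above, and our passage from fibers to the whole matrix resembles the end of the proof of [5, Lemma 3]. Gluing a fragment to its mirror image is the device behind reflection positivity [4, 9]. The invariance in Section 2.2 is the orthogonal case of Valiant's Holant theorem [10]. No result of these papers is assumed.

Section 2 recalls the model. Section 3 contains the factorization problem, the two examples and the proof.

**Notations.** We write $[k]=\{1,\dots,k\}$, and $\mathfrak S_k$ for its permutation group. The symbols $\mathbf I_d$, $\mathbf e_i$ and $\otimes$ stand for the identity matrix, a standard basis vector and the Kronecker product. Matrices are real, with inner product $\langle\mathbf X,\mathbf Y\rangle=\mathrm{Tr}(\mathbf X^\top\mathbf Y)$. We set $n=d^{r-1}$ and identify $\mathbb R^{d^r}$ with $(\mathbb R^d)^{\otimes r}$ and with $\mathbb R^d\otimes\mathbb R^n$. For $\sigma\in\mathfrak S_r$, the permutation matrix $\mathbf\Pi_\sigma$ reorders the $r$ modes, moving mode $\sigma^{-1}(k)$ to position $k$.

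## 2 Graph Weighted Models

As in the theorem of [2], $O$ is a finite alphabet whose symbols share one arity $r\geq1$. A *graph* $G=(V,E,\ell)$ has a finite vertex set $V$, a labeling $\ell:V\to O$, and a partition $E$ of the set of *ports* $V\times[r]$ into pairs called edges. Graphs are connected, and may have loops and parallel edges.

### 2.1 Definitions

**Definition 1.** *A GWM with $d$ states is a matrix $\mathbf A\in\mathbb R^{O\times d^r}$, whose row $\mathbf a_o^\top$ is the vectorized tensor of the symbol $o$. Its value on a graph is*

$$f_{\mathbf A}(G)=\Big(\bigotimes_{v\in V}\mathbf a_{\ell(v)}\Big)^{\!\top}\mathbf v_E .$$

*Here $\mathbf v_E$ has one index in $[d]$ per port. Its entry is $1$ when the two indices of each edge agree, and $0$ otherwise.*

In other words, one sums, over all assignments of states to the edges, the product of the entries selected at the vertices.

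### 2.2 Changes of Scale and Basis

Let $\mu\in\mathbb R$ and let $\mathbf Q\in\mathbb R^{d\times d}$ be orthogonal. Up to the order of its modes, $\mathbf v_E$ equals $\mathrm{vec}(\mathbf I_d)^{\otimes|E|}$. Since $(\mathbf Q\otimes\mathbf Q)\mathrm{vec}(\mathbf I_d)=\mathrm{vec}(\mathbf Q\mathbf Q^\top)=\mathrm{vec}(\mathbf I_d)$, applying $\mathbf Q$ at every port fixes $\mathbf v_E$. Therefore

$$f_{\mu\mathbf A\mathbf Q^{\otimes r}}(G)=\mu^{|V|}f_{\mathbf A}(G)\qquad\text{for every graph }G.\tag{1}$$

## 3 Learning Graph Weighted Models

Fix a target model $\mathbf A$ and let $f^*=f_{\mathbf A}$. We first recall the problem posed in [2].

A *2-context* $C$ is what remains of a graph after deleting two distinct adjacent vertices and one edge between them, so that $2(r-1)$ edge ends are left loose. The graph $C[o_\sigma,o'_{\sigma'}]$ fills the hole with vertices labeled $o$ and $o'$, with ports reordered by $\sigma$ and $\sigma'$. Their first ports are joined to each other and their other ports to the loose ends, in order. The data form the tensor

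$$\mathfrak O_{o,o',C,\sigma,\sigma'}=f^*(C[o_\sigma,o'_{\sigma'}]).$$

For $\mathbf B\in\mathbb R^{O\times d^r}$, define a linear map on $\mathbb R^{n\times n}$ by

$$\Phi^{\sigma,\sigma'}_{\mathbf B}(\mathbf X)=\mathbf B\,\mathbf\Pi_\sigma^\top(\mathbf I_d\otimes\mathbf X)\mathbf\Pi_{\sigma'}\mathbf B^\top .$$

We call $\hat{\mathbf A}\in\mathbb R^{O\times d^r}$ a *solution* if there are matrices $\mathbf T_C$ such that

$$\mathfrak O_{:,:,C,\sigma,\sigma'}=\Phi^{\sigma,\sigma'}_{\hat{\mathbf A}}(\mathbf T_C)\qquad\text{for all 2-contexts }C\text{ and all }\sigma,\sigma'\in\mathfrak S_r,\tag{2}$$

and we write $\hat f=f_{\hat{\mathbf A}}$. The target is itself a solution, with $\mathbf T_C$ obtained by contracting the tensors of $C$.

Theorem 1 of [2] claims that if $|O|\geq d^r$, every solution satisfies $\hat f=Zf^*$ for some constant $Z$. This fails for two independent reasons.

**Example 1** (the factor depends on the size). *Take $d=1$, $r=2$, one symbol and $\mathbf A=1$, so that $f^*=1$ on all cycles. Every $\hat{\mathbf A}=\lambda\neq0$ is a solution, with $\mathbf T_C=\lambda^{-2}$. It computes $\hat f(G)=\lambda^{|V|}$, which is not constant unless $\lambda=1$. For $\lambda=-1$, the matrices $\mathbf T_C$ are even those of the target.*

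**Example 2** (many symbols are not enough). *Take $d=2$, $r\geq2$ and $O=O_1\sqcup O_2$, with both parts nonempty and as large as desired. For $o\in O_i$ let $\mathbf a_o=\mathbf e_i^{\otimes r}$ and $\hat{\mathbf a}_o=i\,\mathbf a_o$. Let $w_i(C)$ be $1$ if all labels of $C$ lie in $O_i$ and $0$ otherwise, and put*

$$\mathbf T_C=\sum_{i=1}^2 i^{-2}\,w_i(C)\,(\mathbf e_i\mathbf e_i^\top)^{\otimes(r-1)}.$$

*On both sides of (2), the $(o,o')$ entry is $w_i(C)$ if $o,o'\in O_i$, and $0$ if $o,o'$ lie in different parts. Hence $\hat{\mathbf A}$ is a solution. But a graph labeled entirely in $O_i$ has $f^*(G)=1$ and $\hat f(G)=i^{|V|}$. The two functions are not proportional even on the labelings of a single graph.*

We therefore assume rank $d^r$, which $|O|\geq d^r$ makes possible, and normalize once per vertex.

**Theorem 1.** *Let $\mathbf A\neq\mathbf 0$, let $\hat{\mathbf A}$ be a solution of (2), and suppose that $\mathbf A$ or $\hat{\mathbf A}$ has rank $d^r$. Then $\hat{\mathbf A}\mathbf Q^{\otimes r}=\lambda\mathbf A$ for some $\lambda\neq0$ and some orthogonal $\mathbf Q\in\mathbb R^{d\times d}$, and*

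$$\hat f(G)=\lambda^{|V|}f^*(G)\qquad\text{for every graph }G=(V,E,\ell).$$

*Proof.* **Step 1: mirror contexts.** Fix $\sigma,\sigma'$ and drop them from the notation. We claim that

$$\text{for every }\mathbf X\text{ there is a }\mathbf Y\text{ with }\Phi_{\mathbf A}(\mathbf X)=\Phi_{\hat{\mathbf A}}(\mathbf Y).\tag{3}$$

If $r=1$, then $\mathbf X$ is a scalar, and (3) follows from (2) for the empty context, whose slice is $\mathbf A\mathbf A^\top=\Phi_{\mathbf A}(1)$. Let $r\geq2$. Contracting the edge between $o_\sigma$ and $o'_{\sigma'}$ gives the $n\times n$ matrix

$$(\mathbf K_{o,o'})_{\beta,\beta'}=\sum_{i=1}^d(\mathbf\Pi_\sigma\mathbf a_o)_{i,\beta}\,(\mathbf\Pi_{\sigma'}\mathbf a_{o'})_{i,\beta'},$$

and $\Phi_{\mathbf A}(\mathbf X)_{o,o'}=\langle\mathbf K_{o,o'},\mathbf X\rangle$ by definition. For $p,p'\in O$, the joined pair $p_\sigma,p'_{\sigma'}$ is itself a 2-context $C$. Filling it connects the two pairs port by port, so $f^*(C[o_\sigma,o'_{\sigma'}])=\langle\mathbf K_{o,o'},\mathbf K_{p,p'}\rangle$. Thus (2) gives (3) for $\mathbf X=\mathbf K_{p,p'}$. If $\mathbf X$ is orthogonal to all these matrices, then $\Phi_{\mathbf A}(\mathbf X)=\mathbf 0$ and we take $\mathbf Y=\mathbf 0$. The claim follows by linearity.

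**Step 2: canceling $\hat{\mathbf A}$.** With $\sigma=\sigma'=\mathrm{id}$ and $\mathbf X=\mathbf I_n$, (3) reads $\mathbf A\mathbf A^\top=\hat{\mathbf A}(\mathbf I_d\otimes\mathbf Y)\hat{\mathbf A}^\top$. Since $\mathbf A$ and $\mathbf A\mathbf A^\top$ have the same column space, $\mathbf A=\hat{\mathbf A}\mathbf M$ for some $d^r\times d^r$ matrix $\mathbf M\neq\mathbf 0$. Under either rank assumption, $\hat{\mathbf A}$ therefore has a left inverse and can be canceled in (3). So for all $\sigma,\sigma',\mathbf X$ there is a $\mathbf Y$ with

$$\mathbf M_\sigma(\mathbf I_d\otimes\mathbf X)\mathbf M_{\sigma'}^\top=\mathbf I_d\otimes\mathbf Y,\qquad\text{where }\mathbf M_\sigma=\mathbf\Pi_\sigma\mathbf M\mathbf\Pi_\sigma^\top.\tag{4}$$

**Step 3: fibers.** View $\mathbf M$ as an element of $(\mathbb R^{d\times d})^{\otimes r}$, with one factor per port. A *fiber* of $\mathbf M$ is a $d\times d$ matrix obtained by fixing the row and column indices at all ports but one. The fibers are exactly the matrices

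$$\mathbf F=(\mathbf I_d\otimes\mathbf e_\alpha)^\top\mathbf M_\sigma(\mathbf I_d\otimes\mathbf e_\beta),\qquad\sigma\in\mathfrak S_r,\quad\alpha,\beta\in[n].$$

Let $\mathbf F'$ be the fiber given by $\sigma',\alpha',\beta'$. Taking $\mathbf X=\mathbf e_\beta\mathbf e_{\beta'}^\top$ in (4), we get

$$\mathbf F\mathbf F'^\top=(\mathbf I_d\otimes\mathbf e_\alpha)^\top(\mathbf I_d\otimes\mathbf Y)(\mathbf I_d\otimes\mathbf e_{\alpha'})=\mathbf Y_{\alpha,\alpha'}\,\mathbf I_d.\tag{5}$$

Choose $\mathbf F'\neq\mathbf 0$. By (5) with $\mathbf F=\mathbf F'$, it is a nonzero multiple of an orthogonal matrix $\mathbf Q$. By (5) again, every fiber $\mathbf F$ satisfies $\mathbf F\mathbf Q^\top\in\mathbb R\,\mathbf I_d$, so it is a multiple of $\mathbf Q$.

Let $P$ be the orthogonal projection of $\mathbb R^{d\times d}$ onto the line $\mathbb R\,\mathbf Q$. It fixes every fiber, so applying it in any one factor fixes $\mathbf M$. Hence $\mathbf M=P^{\otimes r}(\mathbf M)=\mu\mathbf Q^{\otimes r}$ for a scalar $\mu$, which is nonzero because $\mathbf M\neq\mathbf 0$. Thus $\mathbf A=\mu\hat{\mathbf A}\mathbf Q^{\otimes r}$, and (1) gives the theorem with $\lambda=1/\mu$. $\square$

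The next statement returns to the hypothesis and the conclusion printed in [2].

**Corollary 1.**

1. *If $|O|\geq d^r$, then for every target $\mathbf A$ outside a set of Lebesgue measure zero, Theorem 1 applies to all solutions.*
2. *Under the assumptions of Theorem 1, $\hat f=Zf^*$ with a single $Z\neq0$ on all graphs having a given number of vertices.*
3. *Under the same assumptions, there is a scalar $t$, determined by $\hat{\mathbf A}$ and one entry of $\mathfrak O$, such that $t\hat{\mathbf A}$ computes exactly $f^*$ on all graphs.*

*Proof.* For the first item, a $d^r\times d^r$ minor is a nonzero polynomial in the entries of $\mathbf A$, so its zero set has measure zero. For the second, take $Z=\lambda^{|V|}$.

For the third, use $k=2$ vertices joined by $r$ edges when $r$ is odd, and a triangle ($k=3$) with $r/2$ edges per side when $r$ is even. The values of $f^*$ on the labelings of this graph form the vector $\mathbf A^{\otimes k}\mathbf v_E$. It is nonzero, since by Theorem 1 both $\mathbf A$ and $\hat{\mathbf A}$ have full column rank. Pick a labeling $G_0$ with $f^*(G_0)\neq0$, and let $t$ be a real $k$th root of $f^*(G_0)/\hat f(G_0)=\lambda^{-k}$. If $r$ is even, then $t\lambda=1$. If $r$ is odd, then $t\lambda=\pm1$, and $|V|$ is always even because $r|V|=2|E|$. In both cases $f_{t\hat{\mathbf A}}(G)=(t\lambda)^{|V|}f^*(G)=f^*(G)$. $\square$

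For a target of rank $d^r$, Theorem 1 describes the solutions exactly. Indeed, suppose $\hat{\mathbf A}\mathbf Q^{\otimes r}=\lambda\mathbf A$ with $\lambda\neq0$ and $\mathbf Q$ orthogonal, and let $\mathbf R=\mathbf Q^{\otimes(r-1)}$. Since $\mathbf Q^{\otimes r}$ commutes with every $\mathbf\Pi_\sigma$, we have $\Phi^{\sigma,\sigma'}_{\hat{\mathbf A}}(\lambda^{-2}\mathbf R\mathbf X\mathbf R^\top)=\Phi^{\sigma,\sigma'}_{\mathbf A}(\mathbf X)$, so $\hat{\mathbf A}$ is a solution.

For such a target, the mirror contexts can also be replaced by all labelings of any one context whose loose ends are each attached to a vertex, such as a context cut from a simple graph. The contraction of a context is multilinear in its vertex tensors, and the $\mathbf a_o$ span $\mathbb R^{d^r}$. Choosing basis tensors with state $1$ on the inner edges and states $\beta,\beta'$ on the loose ends gives $\mathbf e_\beta\mathbf e_{\beta'}^\top$. The contractions of these labelings therefore span $\mathbb R^{n\times n}$, and (3) follows from (2) by linearity.

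## 4 Conclusion

For a nonzero target and under the rank condition, the factorization proposed by Bailly and Rabusseau determines the model up to scale and an orthogonal change of basis. Graphs with at most four vertices already force this, through identity (5). Example 2 shows that the rank condition cannot simply be dropped. Which additional constraints restore identifiability at lower rank is not settled here.

## References

[1] R. Bailly, F. Denis, and G. Rabusseau. Recognizable series on hypergraphs. arXiv:1404.7533, 2014.

[2] R. Bailly and G. Rabusseau. Graph learning as a tensor factorization problem. NIPS 2016, Barcelona, 2016.

[3] J. I. Cirac, D. Pérez-García, N. Schuch, and F. Verstraete. Matrix product states and projected entangled pair states: concepts, symmetries, and theorems. arXiv:2011.12127, 2020.

[4] M. Freedman, L. Lovász, and A. Schrijver. Reflection positivity, rank connectivity, and homomorphism of graphs. *Journal of the American Mathematical Society*, 20, 2007.

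[5] A. Molnar, J. Garre-Rubio, D. Pérez-García, N. Schuch, and J. I. Cirac. Normal projected entangled pair states generating the same state. arXiv:1804.04964, 2018.

[6] A. Molnar, Y. Ge, N. Schuch, and J. I. Cirac. A generalization of the injectivity condition for projected entangled pair states. arXiv:1706.07329, 2017.

[7] D. Pérez-García, M. Sanz, C. E. González-Guillén, M. M. Wolf, and J. I. Cirac. A canonical form for projected entangled pair states and applications. arXiv:0908.1674, 2009.

[8] D. Pérez-García, F. Verstraete, J. I. Cirac, and M. M. Wolf. PEPS as unique ground states of local Hamiltonians. arXiv:0707.2260, 2007.

[9] B. Szegedy. Edge coloring models and reflection positivity. *Journal of the American Mathematical Society*, 20, 2007.

[10] L. G. Valiant. Holographic algorithms. *SIAM Journal on Computing*, 37, 2008.

[11] B. Young. The converse of the real orthogonal Holant theorem. arXiv:2409.06911, 2024.
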